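# A SHARP LOWER BOUND FOR DETERMINISTIC NEWTON-TYPE METHODS FOR THE QUADRATIC VECTOR EQUATION OF MARKOVIAN BINARY TREES

Claude

*Autonomous unpublished manuscript*

A cycle of the modified Newton method uses one Jacobian and $m$ function values. We study all deterministic methods that receive their information in such cycles, for Markovian binary trees of unrestricted dimension whose survival probabilities are at least $s$. For $s\le 1/36$ and $\varepsilon<1/16$, the optimal worst-case number of cycles for accuracy $\varepsilon$ is

$$\frac1m\log_2\log_2\frac1s+\log_{m+1}\log_2\frac1\varepsilon ,$$

up to an absolute additive constant. The lower bound holds for close-to-critical trees with positive coefficients. It is attained by a safeguarded modified Newton method with a new starting procedure. Only evaluations are counted, and not the convex programs solved by this procedure.

**1. Introduction.** The subject of this paper is the equation

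$$x=a+b(x,x),\tag{1}$$

where $a\in\mathbb R^n$ is nonnegative, $b(x,y)_i=\sum_{j,l}b_{ijl}x_jy_l$ with $b_{ijl}\ge0$, and $a+b(e,e)=e$ for $e=(1,\dots,1)^T$. It describes a Markovian binary tree [2], in which an individual of type $i$ dies with probability $a_i$ and splits into children of types $j,l$ with probability $b_{ijl}$. The minimal nonnegative solution $x^*$ is the vector of extinction probabilities, and $u=e-x^*$ is the vector of survival probabilities. Symmetrizing $b$ does not change (1), so we take $b$ symmetric and put

$$F(x)=x-a-b(x,x),\qquad F'(x)=I-2b(x,\cdot),\qquad R=2b(e,\cdot).$$

The tree is supercritical when the spectral radius $\rho(R)$ exceeds one.

Hautphenne, Latouche and Remiche [9] applied Newton's method to (1). He, Huang and Deng [10] proposed the modified Newton method

$$\tilde x_{k,1}=x_k+F'(x_k)^{-1}F(x_k),\qquad \tilde x_{k,p+1}=\tilde x_{k,p}-F'(x_k)^{-1}F(\tilde x_{k,p}),\qquad x_{k+1}=\tilde x_{k,m},\tag{2}$$

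where $1\le p\le m-1$, and studied its monotone convergence from $x_0=0$. Guo and Xu [8] treated the Shamanskii method for the same equation.

These iterations slow down when $s=\min_i u_i$ is small. The analysis of Etessami, Stewart and Yannakakis [7, Lemma 3.9], which builds on [6], gives about $\log_2(1/s)+\log_2(1/\varepsilon)$ Newton steps for accuracy $\varepsilon$. They also prove quadratic convergence after an initial phase that is linear in the bit size of the data. The Perron iterations of [13, 4] behave differently, since their local rate improves as a tree approaches criticality. All these results concern particular iterations.

We ask how far (2) can be improved by any deterministic method that uses the same evaluations per cycle, with arbitrary evaluation points, memory and auxiliary computation. Put

$$\Lambda=\frac1m\log_2\log_2\frac1s+\log_{m+1}\log_2\frac1\varepsilon .\tag{3}$$

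Let $s\le1/36$ and $\varepsilon<1/16$, and consider the trees of all dimensions with $u\ge se$. We prove that at least $\Lambda-6$ cycles are necessary and that at most $\Lambda+12$ suffice. The main new point is the first term of (3) and the family of trees that forces it. The initial phase can be made exponentially shorter than for (2), using a single Jacobian. It cannot be removed, even if a Jacobian is supplied at every evaluation point.

The lower bound uses the resisting-oracle principle of Nemirovsky and Yudin [14]. This principle gives a $\log\log(1/\varepsilon)$ lower bound in second-order convex optimization [1], and lower bounds for higher-order methods for contractions [11]. Those constructions use rotations of maps that are not quadratic. Here the map must be quadratic with nonnegative coefficients, so we replace rotations by an extreme-point argument familiar from discrepancy theory [3]. The second term of (3) is related to bounds on the local order of iterations without memory [12, 5], which do not address the initial phase.

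Section 2 fixes the model and collects some properties of the solution. Section 3 contains the lower bound, and Section 4 the method that attains it. Section 5 applies the results to known iterations.

**2. Preliminary analysis of the problem.** Inequalities, products, quotients, maxima and minima of vectors are taken componentwise.

**Definition 1.** For $0<s<1$, the class $\mathcal M(s)$ consists of all trees (1), of any dimension, with $u\ge se$.

**Definition 2.** Let $m,k\ge1$. A *method with $k$ cycles* chooses points $z_1,\dots,z_{mk}\in\mathbb R^n$ one after another. It receives $F(z_t)$ for every $t$, and the matrix $F'(z_t)$ for $t=1,m+1,2m+1,\dots$. It then returns a vector $\hat x$, whose *error* is $\|\hat x-x^*\|_\infty$. Each point and the output are arbitrary functions of $n,s,\varepsilon$ and the preceding answers. We write $k_m(s,\varepsilon)$ for the least $k$ for which some method has error at most $\varepsilon$ on all of $\mathcal M(s)$.

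**Remark 1.** Since $F$ is quadratic,

$$y-F'(x)^{-1}F(y)=x-F'(x)^{-1}F(x)+F'(x)^{-1}b(y-x,y-x).$$

The right-hand side is even in $y-x$. Hence the sign in the first formula of (2) has no effect on $\tilde x_{k,2}$, and for $m\ge2$ the iterates $x_k$ of (2) are those of the Shamanskii method with $m$ inner steps. For $m=1$ we interpret (2) as Newton's method.

In terms of survival probabilities, (1) reads $u=G(u)$, where

$$G(v)=e-a-b(e-v,e-v)=Rv-b(v,v).$$

The following facts are standard; compare [7, Lemma 3.5 and Theorem 3.6].

**Lemma 1.** *(a) If $0\le v\le e$ and $v\le G(v)$, then $v\le u$.*

*(b) For a tree in $\mathcal M(s)$ we have $Ru-u=b(u,u)\ge \frac s2Ru\ge\frac{s^2}2e$.*

*(c) For a tree in $\mathcal M(s)$ and $0\le x\le x^*$, we have*

$$F'(x)u=b(u,u)+2b(x^*-x,u),\tag{4}$$

*and $F'(x)$ has a nonnegative inverse.*

*Proof.* The map $G$ is monotone on $[0,1]^n$, and $G^j(e)$ decreases to $u$. In (a) we therefore have $v\le G^j(v)\le G^j(e)\to u$. Part (b) follows from $b(u,u)\ge s\,b(e,u)$ and $Ru\ge u$. Identity (4) follows from $u=Ru-b(u,u)$. It shows that the Z-matrix $F'(x)$ maps a positive vector to a positive vector, so $F'(x)$ is a nonsingular M-matrix. ∎

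By (b), every tree in $\mathcal M(s)$ is supercritical. Conversely, a supercritical tree with irreducible $R$ belongs to some $\mathcal M(s)$: apply (a) to a small multiple of the Perron vector of $R$.

**3. The lower bound.** Fix $m,k\ge1$ and $0<s\le1/36$, and let $N=mk$. Set

$$T_0=1+\Big\lfloor\log_2\frac{\log_2(32/s)}{10}\Big\rfloor,\qquad T=\min\{T_0,N\}\ge1 .$$

Define $\alpha_1=2s$ and $\alpha_{t+1}=8\sqrt{\alpha_t}$. Then

$$\alpha_t=64\,(s/32)^{2^{1-t}}\le\frac1{16}\qquad(1\le t\le T).$$

For $t\le T$ put $D_t=\lceil 2(t+1)/\alpha_t\rceil$ and $L_t=\lfloor 1/(2\sqrt{\alpha_t})\rfloor$. For $T<t\le N$ put $D_t=2(t+1)$.

A *label of level $t$* is a vector $\sigma\in[-1,1]^{D_t}$ with zero sum and with at most $t+1$ entries different from $\pm1$. For a set $X$ of types we write $\langle y,z\rangle_X=|X|^{-1}\sum_{j\in X}y_jz_j$.

**Lemma 2.** *For any $t$ vectors in $\mathbb R^{D_t}$ there is a label of level $t$ orthogonal to all of them.*

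*Proof.* Intersect the cube $[-1,1]^{D_t}$ with the orthogonal complement of $e$ and the given vectors. Let $\sigma$ be an extreme point of this nonempty compact convex set. If more than $t+1$ entries of $\sigma$ lay in $(-1,1)$, a nonzero vector supported on those entries would satisfy the $t+1$ orthogonality conditions. We could then move $\sigma$ in both directions along it, a contradiction. ∎

We now construct a family of trees that depends on labels. The type $\omega_0$ has two children of type $\omega_0$ with probability $1/(2-s)$ and dies otherwise, so its survival probability is $s$. Every other type will always have two children, of previously constructed types.

For $1\le j\le h=\lceil\log_2(2/s)\rceil$, the type $\omega_j$ has two children of type $\omega_{j-1}$. Thus

$$u_{\omega_h}=1-(1-s)^{2^h}\ge 3/4 .$$

A *switch* is a collection of new types attached to an existing type, called its *input*. One of the new types is its *output*, and the switch is either *open* or *closed*. Switches and groups of levels $1,\dots,T$ are defined recursively.

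- A *switch of level 1* is a single type. If it is open, its children are the input and $\omega_0$. If it is closed, both children are $\omega_0$.

- A *group of level $t$* consists of $D_t$ disjoint switches of level $t$ with a common input. The set $X$ of their outputs carries a label $\sigma$ of level $t$. The switch with output $j$ is open exactly when $\sigma_j>0$.

- A *switch of level $t+1$* consists of $L_t$ *stages* in series, the output of each stage being the input of the next. A stage consists of a group of level $t$, with its own $X$ and $\sigma$, and one further type, which is the output of the stage. This type has children $(j,l)\in X\times X$ with probability $(1+\kappa\sigma_j\sigma_l)/D_t^2$. In all the stages, $\kappa=-1$ if the switch is open and $\kappa=1$ if it is closed.

These probabilities are nonnegative and sum to one. The equation for the output $i$ of a stage is

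$$x_i=\langle e,x\rangle_X^2+\kappa\langle\sigma,x\rangle_X^2 .\tag{5}$$

Roughly speaking, an open switch pairs open children with closed ones, while a closed switch pairs like with like. The mean offspring numbers are the same in both cases. The next lemma shows that the survival probabilities are very different.

**Lemma 3.** *Let $t\le T$, and let $v$ denote the survival probability of the input.*

*(a) The survival probability $g$ of the output of a switch of level $t$ satisfies $|g-v|\le\alpha_t$ if the switch is open, and $g\le\alpha_t$ if it is closed.*

*(b) For a group of level $t$, both $\langle e,u\rangle_X$ and $\langle\sigma,u\rangle_X$ differ from $v/2$ by at most $2\alpha_t$.*

*Proof.* For $t=1$ we have $g=v+s-vs$ or $g=2s-s^2$, so (a) holds.

Assume (a) at level $t$. In a group, $u_j$ differs from $v(1+\sigma_j)/2$ by at most $\alpha_t$ when $\sigma_j=\pm1$. The other indices form a fraction at most $\alpha_t/2$ of $X$, and there the difference is at most $1$. The mean absolute difference is therefore at most $3\alpha_t/2$. Since $\langle e,\sigma\rangle_X=0$ and $1-\alpha_t/2\le\langle\sigma,\sigma\rangle_X\le1$, we obtain (b).

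Now let $t<T$, and consider a stage whose input has survival probability $v$. By (5), its output has survival probability

$$2A-A^2-\kappa C^2,\qquad A=\langle e,u\rangle_X,\quad C=\langle\sigma,u\rangle_X .$$

This expression is 2-Lipschitz in each variable on $[0,1]\times[-1,1]$. By (b), it is within $8\alpha_t$ of $v$ if $\kappa=-1$, and within $8\alpha_t$ of $\varphi(v)=v-v^2/2$ if $\kappa=1$.

Both the identity and $\varphi$ are 1-Lipschitz maps of $[0,1]$ into itself. The deviation accumulated over $L_t$ stages is thus at most $8L_t\alpha_t\le4\sqrt{\alpha_t}$. Moreover, $1/\varphi(v)\ge1/v+1/2$ for $0<v\le 1$, so the $L_t$-th iterate of $\varphi$ is at most $2/(L_t+2)\le4\sqrt{\alpha_t}$. As $\alpha_{t+1}=8\sqrt{\alpha_t}$, this proves (a) at level $t+1$. ∎

To complete the tree, take one group of level $T$ with input $\omega_h$. Call its set of outputs $X_T$ and its label $\sigma^T$. For $T<t\le N$, add a set $X_t$ of $D_t$ types with a label $\sigma^t$ of level $t$. Finally, add a set $X_{N+1}$ with one type and a sign $\sigma^{N+1}=\pm1$.

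For $T\le t\le N$, let $\tau(t)$ be the larger of $T$ and the last index $r\le t$ at which a Jacobian is supplied. A type $i\in X_{t+1}$ has children $(j,l)\in X_t\times X_{\tau(t)}$ with probability

$$\frac{1+\sigma^{t+1}_i\sigma^t_j\sigma^{\tau(t)}_l}{D_tD_{\tau(t)}} .$$

Its equation is

$$x_i=\langle e,x\rangle_{X_t}\langle e,x\rangle_{X_{\tau(t)}}+\sigma_i^{t+1}\langle\sigma^t,x\rangle_{X_t}\langle\sigma^{\tau(t)},x\rangle_{X_{\tau(t)}} .\tag{6}$$

Let $\mathcal H$ be the family obtained from all choices of the labels and the final sign. All its members have the same set of types. They satisfy $G(se)\ge se$, since the component $\omega_0$ of $G(se)$ equals $s$ and the other components equal $2s-s^2$. Hence $\mathcal H\subset\mathcal M(s)$.

Define integers $\ell_t$ by $\ell_T=1$ and $\ell_{t+1}=\ell_t+\ell_{\tau(t)}$ for $T\le t\le N$.

**Lemma 4.** *Every method with $k$ cycles has error at least $4\cdot8^{-\ell_{N+1}}$ on some member of $\mathcal H$.*

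*Proof.* We choose the labels while the method runs. When $z_t$ is submitted, and before answering, we fix all labels of level $t$. By Lemma 2, each can be taken orthogonal to the restrictions of $z_1,\dots,z_t$ to the set that carries it. We check that the answer at $z_t$ is the same for all later choices that obey this rule.

The equations for $\omega_0,\dots,\omega_h$ involve no labels. The equations for switches of level 1 are fixed before the first answer.

Consider (5) in a switch of level $r+1$. Here $\sigma$ has level $r$, and $\kappa$ is determined by a label of level $r+1$. If $t\ge r+1$, both are already fixed. If $t\le r$, the rule gives $\langle\sigma,z_t\rangle_X=0$, so the last term of (5) and its gradient vanish at $z_t$.

Consider (6) for a type in $X_{r+1}$. If $t\ge r+1$, the equation is already fixed. If $t\le r$, its last term vanishes at $z_t$, because $\langle\sigma^r,z_t\rangle_{X_r}=0$. If in addition a Jacobian is supplied at $z_t$, then $t\le\tau(r)$. Both linear factors of the last term then vanish at $z_t$, and so does its gradient.

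The answers are thus well defined, and none depends on $\sigma^{N+1}$. The method returns the same vector for both values of this sign.

Put $\delta_t=|\langle\sigma^t,x^*\rangle_{X_t}|$ for $T\le t\le N$. These numbers do not depend on the final sign. Labels have zero sum, so Lemma 3(b) gives $\delta_T\ge 3/8-2\alpha_T\ge1/4$. By (6),

$$\delta_{t+1}=\langle\sigma^{t+1},\sigma^{t+1}\rangle_{X_{t+1}}\,\delta_t\delta_{\tau(t)}\ge\tfrac12\delta_t\delta_{\tau(t)}\qquad(T\le t<N).$$

By induction, $\delta_t\ge2\cdot8^{-\ell_t}$. For the two signs, the last components of $x^*$ differ by $2\delta_N\delta_{\tau(N)}\ge8\cdot8^{-\ell_{N+1}}$. One of the two errors is at least half of this. ∎

**Theorem 1.** *Let $m,k\ge1$, $0<s\le1/36$, $0<\varepsilon<1/16$ and $k<\Lambda-6$. There is a dimension $n=O(s^{-4}+m^2k^2)$ in which every method with $k$ cycles has error greater than $\varepsilon$ on some tree in $\mathcal M(s)$. This tree can be chosen with all $a_i$ and $b_{ijl}$ positive and with $1<\rho(R)\le1+s$.*

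*Proof.* We first show that

$$4\cdot8^{-\ell_{N+1}}>\varepsilon .\tag{7}$$

If $T=N$, then $\ell_{N+1}=2$ and the left-hand side is $1/16$. Otherwise

$$T=T_0>\log_2\log_2(1/s)-\log_210 .$$

Put $r_0=T$, and let $r_1<\dots<r_q=N+1$ be the integers in $(T,N+1]$ that are congruent to $1$ modulo $m$. Then $q\le k+1-T/m$. For $r_j\le t<r_{j+1}$ we have $\tau(t)=r_j$, whence

$$\ell_{r_{j+1}}=(r_{j+1}-r_j+1)\,\ell_{r_j}\le(m+1)\,\ell_{r_j}.$$

The assumption on $k$ gives

$$q<\log_{m+1}\log_2\frac1\varepsilon-5+\log_210<\log_{m+1}\log_2\frac1\varepsilon-\log_23 .$$

Therefore $\ell_{N+1}\le(m+1)^q\le\frac13\log_2(1/\varepsilon)$, and (7) follows.

Next we make the coefficients positive. Choose $\lambda\in(0,1)$ smaller than the difference of the two sides of (7). The tree with

$$a^\circ_i=\frac{1-s}{2-s},\qquad b^\circ_{ijl}=\frac1{(2-s)n^2}$$

satisfies $G^\circ(se)=se$. For $(a,b)\in\mathcal H$ and $0<\mu\le\lambda(1-\lambda)s^2/2$, put

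$$(\bar a,\bar b)=(1-\mu)(a,b)+\mu(a^\circ,b^\circ).$$

This tree has positive coefficients and satisfies $\bar G(se)\ge se$, so it lies in $\mathcal M(s)$. On the unit cube we have $|\bar G-G|\le\mu e$. By Lemma 1(b),

$$\bar G\big((1-\lambda)u\big)\ge(1-\lambda)u+\lambda(1-\lambda)b(u,u)-\mu e\ge(1-\lambda)u .$$

Hence $\bar u\ge(1-\lambda)u$. Exchanging the two trees gives $u\ge(1-\lambda)\bar u$, so $\|u-\bar u\|_\infty\le\lambda$.

On the compact family $\mathcal H$ the matrix $R$ is triangular, and its only nonzero diagonal entry is $2/(2-s)<1+s$. We can therefore fix $\mu$ so small that $\rho(\bar R)\le1+s$ for the whole family.

Suppose that a method had error at most $\varepsilon$ on all the trees $(\bar a,\bar b)$. Since $\bar F=(1-\mu)F+\mu F^\circ$ and $F^\circ$ is known, we could simulate it from the answers for $F$. This would give error at most $\varepsilon+\lambda$ on $\mathcal H$, contrary to Lemma 4.

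It remains to count the types. If $n_t$ is the number of types in a group of level $t$, then $n_1=D_1$ and

$$n_{t+1}=D_{t+1}L_t(n_t+1)\le\alpha_t^{-1/2}D_{t+1}n_t .$$

Since $D_t\le3(t+1)/\alpha_t$ and $T=O(\log\log(1/s))$,

$$n_T\le(T+1)!\prod_{t\le T}3\alpha_t^{-3/2}\le(T+1)!\,(32/s)^3=O(s^{-4}).$$

There are $O(h+N^2)$ other types. ∎

**4. A modified Newton method that attains the bound.** Throughout this section the tree belongs to $\mathcal M(s)$, with $s\le1/36$. The method has two parts. The first determines $u$ within a constant factor, and the second is the iteration (2) with a safeguard.

For $0<\eta\le1$, call a vector $p$ *$\eta$-admissible* if

$$u\le p\le e,\qquad Rp-p\ge\eta\,b(p,p).$$

In this case $\eta p\le G(\eta p)$, so Lemma 1(a) gives

$$\eta p\le u\le p .\tag{8}$$

The starting procedure evaluates $R=I-F'(e)$ and solves the linear program

$$p_0=\arg\max\{e^Tv:\ 0\le v\le e,\ \ v\le(1-s/2)Rv\}.\tag{9}$$

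The feasible set is compact and closed under componentwise maxima, so $p_0$ is its greatest element. The set contains $u$ by Lemma 1(b). Also $Rp_0-p_0\ge\frac s2Rp_0\ge s\,b(p_0,p_0)$. Thus $p_0$ is $s$-admissible.

Given an $\eta$-admissible vector $p$, put $P=Rp$. One function value yields

$$\beta=b(p,p)=P-p-F(e-p).$$

We have $P\ge p>0$ and $\beta\le P/2$. For $0\le v\le p$ define

$$c(v)=\frac{Rv}{P},\qquad V(v)=R\Big(\frac{v^2}{p}\Big)-P\,c(v)^2 .$$

Equivalently,

$$V(v)_i=\sum_jR_{ij}p_j\Big(\frac{v_j}{p_j}-c(v)_i\Big)^2 .$$

Thus $c(v)_i$ and $V(v)_i/P_i$ are the mean and the variance of the ratios $v_j/p_j$ under the weights $R_{ij}p_j/P_i$. With $\theta=\sqrt\eta/6$, the next vector is

$$p^+=\arg\max\{e^Tv:\ 0\le v\le p,\ \ v\le H(v)\},\qquad H(v)=Rv-\theta\big(2\beta c(v)^2+V(v)\big).\tag{10}$$

This is a convex program with quadratic constraints. It involves the tree only through $R$, $p$ and $\beta$.

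**Lemma 5.** *For $0\le v\le p$,*

$$b(v,v)\le2\beta c(v)^2+V(v),\qquad \beta c(v)^2\le\tfrac32\big(b(v,v)+V(v)\big).$$

*Proof.* For real numbers $c,\xi,\zeta$ we have

$$(c+\xi)(c+\zeta)\le2c^2+\xi^2+\zeta^2,\qquad \tfrac23c^2\le(c+\xi)(c+\zeta)+\xi^2+\zeta^2 .$$

The first inequality is $c\xi+c\zeta+\xi\zeta\le c^2+\xi^2+\zeta^2$. In the second, the right-hand side is at least $c^2+c(\xi+\zeta)+\frac34(\xi+\zeta)^2\ge\frac23c^2$.

Fix $i$, and put $c=c(v)_i$ and $\xi_j=v_j/p_j-c$. Apply both inequalities with $\xi=\xi_j$ and $\zeta=\xi_l$, multiply by $b_{ijl}p_jp_l$, and sum over $j,l$. The result follows because $p\le e$ and the symmetry of $b$ give

$$\sum_{j,l}b_{ijl}p_jp_l(\xi_j^2+\xi_l^2)\le\sum_jR_{ij}p_j\xi_j^2=V(v)_i .$$

∎

**Lemma 6.** *If $p$ is $\eta$-admissible and $\eta\le1/36$, then $p^+$ is well defined and is $(\sqrt\eta/6)$-admissible.*

*Proof.* For $0\le v\le p$, using $\beta\le P/2$, we find

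$$\frac{\partial H_i}{\partial v_j}=R_{ij}\Big[1-\theta\Big(\frac{4\beta_i}{P_i}c(v)_i+\frac{2v_j}{p_j}-2c(v)_i\Big)\Big]\ge(1-2\theta)R_{ij}\ge0 .$$

So the feasible set of (10), which is compact and contains $0$, is closed under componentwise maxima. Hence $p^+$ is its greatest element. By Lemma 5, $Rp^+-p^+\ge\theta\,b(p^+,p^+)$.

It remains to find a feasible vector $w\ge u$. Let $K=7\theta<1/2$ and

$$w=u+K\frac{(p-u)^2}{p}=p\,\Phi(u/p),\qquad\Phi(y)=y+K(1-y)^2 .$$

On $[0,1]$ the function $\Phi$ is 1-Lipschitz and satisfies $y\le\Phi(y)\le y+K(1-y)\le1$. A 1-Lipschitz map does not increase variance. Writing $c=c(u)$, we obtain

$$u\le w\le p,\qquad V(w)\le V(u),\qquad c(w)\le c+K(e-c).$$

Since $0\le c\le e$, it follows that $c(w)^2\le2c^2+2K^2(e-c)$. The second inequality of Lemma 5 and the bound $\beta\le(P-p)/\eta$ now give

$$2\beta c(w)^2+V(w)\le6\,b(u,u)+7\,V(u)+\frac{4K^2}{\eta}(e-c)(P-p).\tag{11}$$

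On the other hand, $w=(1-2K)u+Kp+Ku^2/p$, so

$$Rw-w=(1-2K)\,b(u,u)+K(P-p)+K\,V(u)+K\Big(Pc^2-\frac{u^2}{p}\Big).$$

From $u\le Ru=Pc$ and $u\le p$ we get

$$\frac{u^2}{p}-Pc^2\le\frac{u^2}{p}-\frac{u^2}{P}=\frac up\cdot\frac uP\,(P-p)\le c\,(P-p).$$

Therefore

$$Rw-w\ge(1-2K)\,b(u,u)+K\,V(u)+K(e-c)(P-p).\tag{12}$$

Because $\theta\le1/36$ and $36\theta^2=\eta$, we have $6\theta\le1-2K$, $7\theta=K$ and $4\theta K\le\eta$. Multiplying (11) by $\theta$ and comparing with (12) term by term gives $w\le H(w)$. ∎

A cycle of the second part maps $x$ to $x^+$ by

$$y_0=x,\qquad y_{j+1}=\max\{x,\ y_j-F'(x)^{-1}F(y_j)\}\quad(0\le j<m),\qquad x^+=y_m .\tag{13}$$

By Remark 1, this is (2) with a safeguard added. The safeguard is used because our starting vector need not satisfy $F(x)\le0$. Following [6, 7], we measure the error against a positive vector, here $u$.

**Lemma 7.** *Let $0\le x\le x^*$ and $x^*-x\le\gamma u$ with $\gamma>0$. Then $x\le x^+\le x^*$ and $x^*-x^+\le\gamma^+u$, where*

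$$\gamma^+=\frac\gamma2\Big(\frac{2\gamma}{1+2\gamma}\Big)^m .$$

*Proof.* Put $d=x^*-x$ and $d_j=x^*-y_j$. We have $F(y_j)=-F'(x^*)d_j-b(d_j,d_j)$ and $F'(x)=F'(x^*)+2b(d,\cdot)$. Hence

$$d_0=d,\qquad d_{j+1}=\min\{d,\ F'(x)^{-1}b(2d-d_j,d_j)\}.$$

By induction and Lemma 1(c), $0\le d_j\le d$.

Let $\lambda=2\gamma/(1+2\gamma)$. By (4), $F'(x)u\ge(2+1/\gamma)\,b(d,u)$, so $F'(x)^{-1}b(d,u)\le\frac\lambda2u$. This gives $d_1\le\frac{\gamma\lambda}2u$. If $d_j\le\nu u$, then $b(2d-d_j,d_j)\le2\nu\,b(d,u)$, and so $d_{j+1}\le\lambda\nu u$. Thus $d_m\le\frac\gamma2\lambda^mu$. ∎

**Theorem 2.** *Let $m\ge1$, $0<s\le1/36$ and $0<\varepsilon<1/16$. For every tree in $\mathcal M(s)$, the method (9), (10), (13) produces in at most $\Lambda+12$ cycles a vector $\hat x$ with*

$$0\le x^*-\hat x\le\varepsilon\,(e-x^*).$$

*Consequently,*

$$\Lambda-6\le k_m(s,\varepsilon)\le\Lambda+12 .$$

*Proof.* Starting from $p_0$, perform $J=\lceil\log_2\log_2(1/s)\rceil$ steps (10). By Lemma 6, the $j$-th vector $p_j$ is $\eta_j$-admissible, where $36\eta_j=(36s)^{2^{-j}}$. In particular $\eta_J\ge1/72$. By (8), the vector $x=e-p_J$ satisfies $0\le x\le x^*$ and $x^*-x\le71u$.

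This part uses the Jacobian at $e$ and function values at $J$ further points. It fits into

$$\Big\lceil\frac{J+1}m\Big\rceil\le\frac1m\log_2\log_2\frac1s+2$$

cycles.

In Lemma 7 we have $\gamma^+\le\gamma/2$ and $2\gamma^+\le(2\gamma)^{m+1}$. Nine cycles (13) therefore reduce $\gamma=71$ to $\gamma\le1/4$. After $j$ further cycles, $2\gamma\le2^{-(m+1)^j}$. Taking $j=\lceil\log_{m+1}\log_2(1/\varepsilon)\rceil$ gives $\gamma\le\varepsilon$, with at most $\Lambda+12$ cycles in total. The lower bound is Theorem 1. ∎

**Remark 2.** For $m=1$, a Jacobian is supplied at every point. Theorem 1 then shows that any deterministic combination of function and Jacobian evaluations needs, in the worst case, at least

$$\log_2\log_2(1/s)+\log_2\log_2(1/\varepsilon)-6$$

evaluation points. For fixed accuracy, the method above uses $\log_2\log_2(1/s)+O(1)$ points and only $O(1)$ Jacobians. Further Jacobians can thus save only a bounded number of points.

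**5. Examples.** We compare the bounds with two known iterations.

**Example 1.** Apply (2), with $x_0=0$, to the scalar tree

$$x=\frac{1-s}{2-s}+\frac{x^2}{2-s},\qquad x^*=1-s .$$

Write a cycle in the Shamanskii form of Remark 1, and let $v_j$ be one minus its $j$-th inner iterate. Then $v_0=1-x_k$ and

$$v_{j+1}=v_j\Big(1-\frac{v_j-s}{2v_0-s}\Big).$$

By induction $s\le v_j\le v_0$. Hence $v_{j+1}\ge v_j\big(1-v_j/(2v_0)\big)$, which gives $1/v_{j+1}\le1/v_j+1/v_0$. So $v_m\ge v_0/(m+1)$, and

$$x^*-x_k\ge(m+1)^{-k}-s .$$

For $\varepsilon=s$, the iteration (2) therefore needs at least $\log_{m+1}(1/(2s))$ cycles, while $k_m(s,s)=O(\log\log(1/s))$. For instance, let $s=\varepsilon=2^{-64}$. With $m=1$ and $m=3$, the iteration (2) needs at least $63$ and $32$ cycles, respectively. The proof of Theorem 2 gives at most $22$ and $15$ cycles for every tree in $\mathcal M(s)$.

**Example 2.** For symmetric $b$, a step of the Perron iteration [13, 4] computes a Perron vector $y$ of $R-b(y_k,\cdot)$ and rescales it using $R$ and $b(y,y)$. The Jacobian $F'(y)=I-2b(y,\cdot)$ determines both the scaling and the next matrix. If $y_0$ and the normalization rule depend only on $R$, then $k$ steps form a method with $m=1$ and $k+2$ cycles.

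By Theorem 1, for $s\le 1/36$ and $\varepsilon<1/16$ this iteration needs at least

$$\log_2\log_2(1/s)+\log_2\log_2(1/\varepsilon)-8$$

steps to guarantee accuracy $\varepsilon$ on the trees in $\mathcal M(s)$ with positive coefficients and $\rho(R)\le1+s$. Its fast local convergence near criticality therefore cannot yield a bounded number of steps uniformly in the dimension.

**6. Conclusion.** For deterministic methods and unrestricted dimension, (3) is the optimal worst-case number of cycles on $\mathcal M(s)$, up to an absolute additive constant. The final phase of the modified Newton method is already optimal in this sense. Its initial phase can be shortened from logarithmic to doubly logarithmic length in $1/s$, and no further. These statements count evaluations of $F$ and $F'$, and we make no claim about the running time of the programs (9) and (10). The lower bound does not cover randomized methods or methods that read the coefficients of $b$ directly.

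**References**

1. Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019).
2. N. G. Bean, N. Kontoleon, P. G. Taylor, Markovian trees: properties and algorithms, *Ann. Oper. Res.* 160 (2008).
3. J. Beck, T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.* 3 (1981).
4. D. A. Bini, B. Meini, F. Poloni, On the solution of a quadratic vector equation arising in Markovian binary trees, *Numer. Linear Algebra Appl.* 18 (2011); arXiv:1011.1233.
5. M. J. Colbrook, Adversarial Wronskians: a proof of the Kung–Traub conjecture, arXiv:2610.40660.
6. J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* 39 (2010).
7. K. Etessami, A. Stewart, M. Yannakakis, Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars, *Proc. STOC* (2012); arXiv:1201.2374.
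8. P.-C. Guo, S.-F. Xu, The modified Newton–Shamanskii method for the solution of a quadratic vector equation arising in Markovian binary trees, *Calcolo* 52 (2015).
9. S. Hautphenne, G. Latouche, M.-A. Remiche, Newton's iteration for the extinction probability of a Markovian binary tree, *Linear Algebra Appl.* 428 (2008).
10. J. He, T.-Z. Huang, L.-J. Deng, A modified Newton method for a quadratic vector equation arising in Markovian binary trees, *Ukraïn. Mat. Zh.* 68 (2016).
11. U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.
12. H. T. Kung, J. F. Traub, Optimal order of one-point and multipoint iteration, *J. ACM* 21 (1974).
13. B. Meini, F. Poloni, A Perron iteration for the solution of a quadratic vector equation arising in Markovian binary trees, *SIAM J. Matrix Anal. Appl.* 32 (2011).
14. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
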